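\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hs}{\widehat{\sigma}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Reliable Spectral Normalization via Randomized Power Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral normalization is a standard way to control the Lipschitz constant of a neural network. Its guarantees assume exact spectral norms, but implementations estimate each norm with one power iteration per training step, started from the previous step's vector. We determine when this works and how well any method with the same budget can do. We assume no gap between singular values, and we let the weights react to the estimate. The standard scheme can fail: at arbitrarily small learning rates, gradient descent drives a normalized two-layer convolutional network to any prescribed Lipschitz constant. A tiny random perturbation of the vector repairs it. If an $n$-dimensional layer moves by a relative amount $\eta$ per step of smooth gradient-based training, the worst-case error becomes $\Theta(\sqrt{\eta\log n})$. The proof treats the optimizer as a gradient-based attack on the estimator. We then give a method of the same cost with error $O((\eta\log n)^{2/3})$ against every optimizer. We prove that, in high dimension, no algorithm that returns an approximate top singular vector does better, even with unlimited memory and access to all past weights.
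\end{abstract}

\section{Introduction}
Many guarantees for deep neural networks depend on the spectral norms of the layers. Examples include margin-based generalization bounds \cite{bartlett,neyshabur,farnia}, robustness certificates \cite{tsuzuku} and the invertibility of residual networks \cite{behrmann}. Spectral normalization (SN) enforces a bound on these norms by rescaling each layer during training. Computing the norms at every step is expensive, so the usual practice is to keep one vector per layer and advance it by a single power iteration per step \cite{yoshida,miyato}. Farnia, Zhang and Tse \cite{farnia} do this for the full convolution operator, and warm-started iterations remain in use for training language models \cite{emadi,wang,ghosh}.

The usual justification is that the weights move slowly, so the previous vector is almost correct. Existing theory supports this when the top singular value stays well separated from the others \cite{hardt,bienstock}. A spectral constraint works against that assumption: a full-rank linear objective over the spectral-norm ball is maximized at a matrix whose singular values are all equal. Gap-free analyses \cite{kw,allenzhu} rely instead on a random starting vector that is independent of the matrices. That assumption also fails, because the weights are trained using the estimate, and an underestimate can lower the training loss. To our knowledge, two basic questions have therefore remained open. \emph{Does the error of one-step SN vanish with the learning rate? What is the smallest error achievable with one forward and one transposed product per step?}

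In this work we answer both questions. Our starting point is the idea by which \cite{farnia} proves adversarial generalization bounds. A gradient-based attack depends on the model that it attacks, but the dependence is Lipschitz, with a constant given by a geometric series over the attack's steps. An argument that randomly perturbs the model therefore survives the attacker's response. We exchange the roles: the power-iteration vector is perturbed, and the optimizer is the attacker. If the estimate is too low, a perturbation in the missed direction grows exponentially, and the geometric series shows that a smooth optimizer responds too slowly to cancel it.

For the second question, known query lower bounds \cite{simchowitz,bakshi} concern a fixed matrix that the algorithm has never seen. A tracker has already spent many queries on almost the same matrix, and it can read off a rank-one change by subtracting two consecutive answers. We give a new argument showing that this history does not improve the worst-case rate.

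With $\eta$ the relative change of a layer per step and $n$ its dimension, our contributions are:
\begin{enumerate}
\item Showing that standard one-step SN of convolutional layers can fail by an arbitrary factor under gradient descent, however small the learning rate (Theorem~\ref{thm:fail}),
\item Proving that a tiny random perturbation gives error of order $\sqrt{\eta\log n}$ under smooth training, and that this rate is exact for the perturbed scheme (Theorems~\ref{thm:dither} and~\ref{thm:tight}),
\item Giving a tracker of the same cost with error of order $(\eta\log n)^{2/3}$ against arbitrary optimizers (Theorem~\ref{thm:fast}),
\item Proving a matching lower bound for all trackers that return a witness vector (Theorem~\ref{thm:lower}).
\end{enumerate}
All results are in exact arithmetic. We have not optimized the constants, and we report no experiments.

\section{Preliminaries}
We first describe one-step SN and then formalize its interaction with training. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

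\subsection{Spectral normalization, Warm-started power iteration}
Let $W_t\ne0$ be the linear operator of a layer at step $t$, with input dimension at most $n$. It may be a dense matrix or a convolution with any stride and padding, since we only use products with $W_t$ and $W_t^T$. Given a unit vector $u_t$, one step of the iteration computes
\begin{equation}\label{eq:power}
x_t=u_t+\rho g_t,\qquad v_t=\frac{W_tx_t}{\|W_tx_t\|},\qquad \hs_t=\|W_t^Tv_t\|,\qquad u_{t+1}=\frac{W_t^Tv_t}{\hs_t}.
\end{equation}
The vectors $g_t$ are independent and uniform in the unit ball. The \emph{standard} scheme has $\rho=0$, and we call the scheme with $\rho>0$ \emph{dithered}. If $W_tx_t=0$, we set $\hs_t=0$ and $u_{t+1}=u_t$. Otherwise the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:score}
\bigl(\|W_t^TW_tx_t\|/\|x_t\|\bigr)^{1/2}\le\hs_t=v_t^TW_tu_{t+1}\le\|W_tu_{t+1}\|\le\|W_t\|.
\end{equation}
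For a target norm $\beta$, the network uses either $\beta W_t/\hs_t$ \cite{miyato} or the one-sided rule \cite{gouk,farnia}
\begin{equation}\label{eq:sn}
W_t/\max(1,\hs_t/\beta).
\end{equation}

\subsection{Weight drift, Gradient-based feedback}
Consider $d$ normalized layers $W_t^1,\dots,W_t^d$, each with its own vectors, and write $x_t=(x_t^1,\dots,x_t^d)$. An \emph{optimizer} is any measurable rule that produces the weights at step $t+1$ from what the estimator has revealed up to step $t$. It may use its own independent randomness, such as the order of minibatches. The scheme \eqref{eq:power} reveals $x_0,\dots,x_t$. The optimizer has \emph{drift} $\eta\in(0,1)$ if
\[
\|W^j_{t+1}-W^j_t\|\le\eta\|W^j_t\|\qquad\text{for all }t,j.
\]
It is \emph{$L$-stable}, for $L\ge1$, if any two runs with the same optimizer randomness satisfy
\begin{equation}\label{eq:stable}
\max_j\frac{\|W'^j_t-W^j_t\|}{\|W^j_t\|}\le\eta L\sum_{r<t}(1+\eta L)^{t-1-r}\,\|x'_r-x_r\|.
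\end{equation}
We require \eqref{eq:stable} only when both runs have $\|W^j_rx^j_r\|\ge\|W^j_r\|/2$ for all $r<t$ and all $j$.

Condition \eqref{eq:stable} is the counterpart of the perturbation bound for iterated gradient attacks in \cite[Lemma~6]{farnia}, and it follows from the same induction. Suppose that the parameters obey $\theta_{t+1}=\theta_t-\eta G_t(\theta_t,x_t)$ with $G_t$ $L$-Lipschitz. Measure parameters in a norm that dominates the relative change of every layer. Then
\[
\|\theta'_{t+1}-\theta_{t+1}\|\le(1+\eta L)\|\theta'_t-\theta_t\|+\eta L\|x'_t-x_t\|,
\]
which unrolls to \eqref{eq:stable}. This covers stochastic gradient descent with smooth activations and loss, bounded data, and parameters that stay in a compact set on which no layer vanishes. The constant $L$ then depends on the network but not on the learning rate. With the rule \eqref{eq:sn}, the maximum must be smoothed or $\hs_t$ held constant in the backward pass.

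\subsection{Tracking error}
A \emph{tracker} makes two matrix-vector products per step. It returns a unit vector $u$, the \emph{witness}, whose \emph{error} at step $t$ is $1-\|W_tu\|/\|W_t\|$. SN needs such a vector in order to differentiate the norm. Our upper bounds also control the numerical estimate $\hs$. If $\hs\ge(1-\epsilon)\|W_t\|$, the normalized layer has norm at most $\beta/(1-\epsilon)$, and this value can be used in any of the guarantees cited above. To separate tracking from initialization, the upper bounds start from a top singular pair of $W_0$.

\section{Gap-free tracking bounds for power iteration}
We first show that the answer to the first question is negative for the standard scheme.

\begin{thm}\label{thm:fail}
Let $M\ge1$ and let $n$ be even. Consider a linear network of two single-channel circular convolutions on $\R^n$ with two-tap kernels. Normalize each layer by \eqref{eq:power} and \eqref{eq:sn} with $\rho=0$ and $\beta=1$. There are a training example and initial kernels with the following property. Suppose that each layer's vector $u_0$ has squared inner product at least $\kappa>0$ with the constant unit vector. Then, for every learning rate
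\[
0<\alpha\le\frac1{8M\log(8M/\kappa)},
\]
gradient descent on the squared loss reaches a step at which the normalized network has Lipschitz constant at least $M$. Up to that step, the drift is at most $4M\alpha$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

The theorem covers a random start, for which $\kappa$ is typically of order $1/n$. The cause of the failure is general. All single-channel circular convolutions are diagonal in the Fourier basis. If $\widehat w_r$ is the frequency response at step $r$, the energy of $u_{t+1}$ at frequency $\omega$ is
\begin{equation}\label{eq:fourier}
\pi_{t+1}(\omega)\ \propto\ \pi_0(\omega)\prod_{r\le t}|\widehat w_r(\omega)|^4 .
\end{equation}
The vector thus favors the frequency with the largest \emph{average} log-gain over the entire past, which need not have the largest current gain. Minibatch noise does not mix frequencies, because every update is itself a convolution. Dithering does mix them, and the next theorem shows that this is enough.

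\begin{thm}\label{thm:dither}
Run \eqref{eq:power} with $0<\rho\le\eta$ on $d$ layers, against an $L$-stable optimizer with drift $\eta$. For a horizon $T\ge1$ and $\zeta\in(0,1)$, put
\[
\ell=\log\frac{2dnT}{\rho\zeta},\qquad \gamma=110\sqrt{\eta\,(d\ell+L^2)},
\]
and assume $d\gamma\le1/8$. With probability at least $1-\zeta$,
\[
\hs^j_t\ge(1-2d\gamma)\|W^j_t\|\qquad\text{for all }t\le T\text{ and all layers }j.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:dither}.
\end{proof}

By \eqref{eq:score}, the witness $u^j_{t+1}$ has error at most $2d\gamma$ as well. The size of the dither enters only through $\log(1/\rho)$. For fixed $d$ and $L$, and with $T/(\rho\zeta)$ polynomial in $n$, the error is $O(\sqrt{\eta\log n})$. We do not claim that the dependence on $d$ is optimal. The dependence on $\eta$ and $n$ is optimal for this scheme, and stability cannot be dropped.

\begin{thm}\label{thm:tight}
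Run \eqref{eq:power} on one layer, from any unit vector $u_0$.
\begin{enumerate}
\item[(a)] Let $n\ge4096$, $\rho\le\eta\le1/100$ and $\eta\log n\le1$. There are a fixed sequence with drift $\eta$ and $W_0=I$, and a step $k\le1/\eta$, such that with probability at least $1/2$ both $\hs_k$ and the witness have relative error at least $\sqrt{\eta\log n}/28$.
\item[(b)] Let $n=2$, $M\ge1$ and $\rho\le\eta/(4M^2)$. There is an optimizer with drift $\eta$ and $W_0=I$ for which $\|W_t\|=M$ for all large $t$, while $\hs_t\le1+M\eta$ for all $t$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\section{Optimal tracking of the spectral norm}
Algorithm~\ref{alg} makes two changes to \eqref{eq:power}. It uses the Chebyshev three-term recurrence, with a threshold set by the previous estimate. It also hides its working vectors from the optimizer, and reveals a new triple $(u,v,\hs)$ only once every $k$ steps. Each step still uses one product with $W_t$ and one with $W_t^T$, and only a constant number of vectors are stored.

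\begin{algorithm}[h]
\caption{Chebyshev tracking with hidden iterates}\label{alg}
\begin{algorithmic}
\STATE Let $(u,v,\hs)$ be a top singular triple of $W_0$
\FOR{$s=0,k,2k,\dots$}
\STATE Reveal $(u,v,\hs)$ for use in steps $s,\dots,s+k-1$
\STATE Set $\mu=(1+\epsilon/2)\hs^2$ and draw independent standard Gaussian vectors $x_0,x_1$
\FOR{$i=1,\dots,k$, at training step $t=s+i-1$}
\STATE $y\leftarrow W_tx_i$, \quad $z\leftarrow W_t^Ty$, \quad $x_{i+1}\leftarrow 2z/\mu-x_{i-1}$
\STATE If $\|z\|>\hs\|y\|$, privately set $(u,v,\hs)\leftarrow(z/\|z\|,\ y/\|y\|,\ \|z\|/\|y\|)$
\ENDFOR
\STATE $\hs\leftarrow(1-\epsilon/25)\,\hs$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:fast}
Let $T\ge1$, $\zeta\in(0,1)$ and $\eta\le1/3$. Put
\[
\ell=\log\frac{nT}{\eta\zeta},\qquad \epsilon=(1600\,\eta\ell)^{2/3},\qquad k=\lceil15\ell/\sqrt\epsilon\,\rceil,
\]
and assume $\epsilon\le1/10$. Against every optimizer with drift $\eta$, with probability at least $1-\zeta$, the triple in use at each step $t\le T$ satisfies
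\[
\|W_tu\|\ge v^TW_tu\ge(1-2\epsilon)\|W_t\|,\qquad \bigl|\hs-\|W_t\|\bigr|\le2\epsilon\|W_t\|.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:fast}.
\end{proof}

No stability is assumed here, so the theorem applies to ReLU networks and to any update rule with bounded drift. For $d$ layers, replace $\zeta$ by $\zeta/d$.

The same rate can be reached in a routine way by storing a frozen copy of the weights and restarting the Lanczos method \cite{kw} on it. Algorithm~\ref{alg} needs no copy. Both methods discard their working vectors after each window, so one might hope to gain by keeping them. Our last theorem rules this out.

\begin{thm}\label{thm:lower}
There is an absolute constant $\eta_0>0$ with the following property. Let $\eta\le\eta_0$, $n\ge\eta^{-16}$ and $\eta\log n\le1$. Consider any randomized tracker with unlimited memory and computation. At step $t$ it may make two adaptive products with any of $W_0,\dots,W_t$ or their transposes. Then there is a fixed sequence of $n\times n$ matrices $W_0=I,W_1,\dots,W_T$, with drift $\eta$ and $T\le9/\eta$, on which the error at step $T$ is at least
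\[
(\eta\log n)^{2/3}/220
\]
with probability at least $0.9$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In this regime, and for horizons between $9/\eta$ and a polynomial in $n$, Theorems~\ref{thm:fast} and~\ref{thm:lower} show that the minimax tracking error is $\Theta((\eta\log n)^{2/3})$. Some polynomial lower bound on $n$ is necessary, since a tracker can read an entire past matrix in $n$ steps and obtain error $O(n\eta)$. Theorem~\ref{thm:lower} uses full-rank updates of a general matrix. It does not cover low-rank updates, or methods that return a number without a witness.

\section{Related Works}
Warm-started power iteration was introduced for spectral regularization in \cite{yoshida} and for SN in \cite{miyato}. Power iteration on the full convolution operator appears in \cite{gouk,tsuzuku,farnia}. That the estimate can fall below the true norm is well recognized \cite{behrmann}. Recent work appeals to slow drift \cite{emadi,wang} or adds a safeguard against stale vectors \cite{ghosh}. We know of no earlier gap-free bound for the one-step scheme, and none that lets the weights depend on the iterate.

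Tracking singular vectors is a classical topic in signal processing \cite{comon}. The analyses of the noisy power method \cite{hardt} and of streaming PCA under drift \cite{bienstock} assume a spectral gap. Gap-free results treat a fixed matrix \cite{kw} or independent samples from a fixed distribution \cite{allenzhu}. The closest dynamic result is that of Adil and Saranurak \cite{adil}, who maintain an approximate top eigenvector under monotonically decreasing updates chosen in advance. Our updates may be non-monotone and adaptive. For a fixed matrix, query lower bounds of order $\log n/\sqrt\epsilon$ are proved in \cite{simchowitz,bakshi}.

Besides the perturbation argument of \cite{farnia}, we use several known ideas. Dithering plays the role of the fixed-share update for tracking experts \cite{herbster}. Comparing two runs to show that the bad perturbations form a thin set is due to Jin et al.\ \cite{jin}. Chebyshev acceleration is classical, and \cite{xu} analyzes it under independent noise with a gap. Our treatment of drift in that recurrence is a discrete form of the convexity method for wave equations \cite{levine}. The use of a random rotation to reduce adaptive algorithms to linear-span algorithms follows \cite{chewi,bakshi}.

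\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:fail}}\label{app:fail}
Write a two-tap kernel as $\bigl(\frac{p+q}2,\frac{p-q}2\bigr)$. Its frequency response satisfies
\[
|\widehat w(\omega)|^2=p^2\cos^2(\omega/2)+q^2\sin^2(\omega/2),
\]
and it multiplies the alternating unit vector $h$ by $q$. Train on the input $h$ with target $2Mh$, using half the squared error. Initialize both layers at $p=1/2$ and $q_0=e^{-12M}$.

First consider gradient descent without normalization. The layers remain equal, $p$ does not move, and
\[
q_{t+1}=q_t\bigl(1+2\alpha(2M-q_t^2)\bigr).
\]
Let $T$ be the first step with $q_T^2\ge M$. For $t<T$ we have $1+2\alpha M\le q_{t+1}/q_t\le1+4\alpha M$. Hence $T$ is finite and the drift is at most $4\alpha M$. We show that $\hs_t<1$ for all $t\le T$ along these iterates. By induction, the rule \eqref{eq:sn} then changes neither the outputs nor the gradients, so the normalized network has gain $q_T^2\ge M$ on $h$.

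If $q_t<1$, then $\hs_t\le\|W_t\|=\max(1/2,q_t)<1$. Suppose now that $q_t\ge1$, which forces $t\ge3/\alpha$. Since $\alpha\le1/(16M)$, we have $q_T^2\le2M$. For $r<T$ we also have $q_{r+1}^2-q_r^2\ge4\alpha Mq_r^2$, and summing gives $\sum_{r\le T}q_r^2\le1/(2\alpha)+2M$. Therefore
\[
\sum_{r\le t}(1-4q_r^2)\ge\frac3\alpha-\frac2\alpha-8M\ge\frac1{2\alpha}.
\]
Next, $|\widehat w_r(\omega)|^2/|\widehat w_r(0)|^2=1-(1-4q_r^2)\sin^2(\omega/2)$. Using $1-x\le e^{-x}$ in \eqref{eq:fourier},
\[
\pi_{t+1}(\omega)\le\frac{\pi_{t+1}(\omega)}{\pi_{t+1}(0)}\le\frac{\pi_0(\omega)}\kappa\,e^{-\sin^2(\omega/2)/\alpha}.
\]
Split the frequencies according to whether $\sin^2(\omega/2)\le1/(8M)$. By \eqref{eq:score},
\[
\hs_t^2\le\|W_tu_{t+1}\|^2\le\frac14+2M\Bigl(\frac1{8M}+\frac{e^{-1/(8M\alpha)}}\kappa\Bigr)\le\frac34 .
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:dither}}\label{app:dither}
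Write $Q_B(\delta)=\ip{\delta}{B\delta}/\|\delta\|^2$. The following lemma replaces a spectral gap. It shows that an error in a power step lowers the Rayleigh quotient only to second order.

\begin{lemma}\label{lem:forced}
Let $B$ be positive semidefinite and $Q=Q_B(\delta)\ge1$. Let $\delta^+=B\delta+e$, where $\|e\|\le f\|\delta\|$ and $f\le1/2$. Then $\|\delta^+\|\ge(Q-f)\|\delta\|$ and $Q_B(\delta^+)\ge Q-4f^2$.
\end{lemma}
\begin{proof}
Assume $\|\delta\|=1$. The first claim follows from $\ip{\delta^+}{\delta}\ge Q-f$. Put $r=B\delta-Q\delta$ and $w=r+e$, so that $\delta^+=Q\delta+w$ and $\ip r\delta=0$. Since $B\succeq0$,
\[
\ip{\delta^+}{(B-QI)\delta^+}=2Q\ip rw+\ip w{(B-QI)w}\ge Q\bigl(2\ip rw-\|w\|^2\bigr)=Q(\|r\|^2-\|e\|^2)\ge-Qf^2.
\]
Divide by $\|\delta^+\|^2\ge Q^2/4$.
\end{proof}

Condition on the optimizer's randomness. Set
\[
k=\lceil16\ell/\gamma\rceil\le17\ell/\gamma,\qquad V=6dk\eta,\qquad f=300\sqrt d\,\eta L/\gamma .
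\]
The definition of $\gamma$ and the inequality $2L\sqrt{d\ell}\le d\ell+L^2$ give
\begin{equation}\label{eq:params}
V\le\gamma/100,\qquad \eta L\le\gamma/100,\qquad f\le\gamma/4,\qquad 4kf^2\le\gamma/10 .
\end{equation}
For each layer let $A_t=W_t^TW_t/\|W_t\|^2$ and $a_t=\|A_tx_t\|$, so that $u_{t+1}=A_tx_t/a_t$. For any two nonzero matrices $W,W'$, the corresponding $A,A'$ satisfy
\begin{equation}\label{eq:gram}
\|A'-A\|\le2\Bigl\|\frac{W'}{\|W'\|}-\frac{W}{\|W\|}\Bigr\|\le\frac{4\|W'-W\|}{\|W\|}.
\end{equation}
In particular, $\|A_{t+1}-A_t\|\le4\eta$. Since $\|A^2x\|\|x\|\ge\|Ax\|^2$ and $a_t\le\|x_t\|\le1+\eta$,
\begin{equation}\label{eq:mono}
a_{t+1}\ge\|A_tu_{t+1}\|-5\eta\ge a_t/\|x_t\|-5\eta\ge a_t-6\eta .
\end{equation}
Define the deficits $\psi^j_t=1+\eta-a^j_t\ge0$ and their sum $\Psi_t=\sum_j\psi^j_t$. By \eqref{eq:mono}, $\Psi$ increases by at most $V$ in any $k$ steps. Let $\mathcal B_{s,i}$ be the event that
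\[
\psi^i_s\ge\gamma,\qquad \Psi_r\le2d\gamma\ \text{ for all }r\le s,\qquad \Psi_{s+k}\ge\Psi_s .
\]

\begin{lemma}\label{lem:stuck}
$\Pr(\mathcal B_{s,i})\le\zeta/(dT)$.
\end{lemma}
\begin{proof}
On $\mathcal B_{s,i}$, the decreases of all the $a^j_t$ over $s\le t\le s+k$ sum to at most $V$ by \eqref{eq:mono}. Since $\Psi_{s+k}\ge\Psi_s$, so do the increases. Hence, in this window,
\begin{equation}\label{eq:tv}
\sum_{t=s}^{s+k-1}\sum_j|a^j_{t+1}-a^j_t|\le2V,\qquad |a^j_t-a^j_s|\le V .
\end{equation}
Also $a^j_t\ge1-2d\gamma-V\ge1/2$ for all $t\le s+k$. As $\|W_tx_t\|\ge a_t\|W_t\|$, condition \eqref{eq:stable} applies to any two runs in $\mathcal B_{s,i}$.

Fix every dither except $g^i_s$. This fixes $A^i_s$. Let $\phi$ be a top eigenvector of it. Consider two runs in $\mathcal B_{s,i}$ whose values of $g^i_s$ differ by a nonzero multiple of $\phi$, and mark the second with primes. We show that the two values are very close.

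\emph{Step 1: the difference of the runs.} For each layer put $c_s=1$, $c_{t+1}=c_ta'_t/a_t$ and $\delta_t=c_tx'_t-x_t$. Then
\begin{equation}\label{eq:diff}
\delta_{t+1}=w_{t+1}+(c_{t+1}-1)\rho g_{t+1},\qquad
w_{t+1}:=c_{t+1}u'_{t+1}-u_{t+1}=\frac{A'_t\delta_t+(A'_t-A_t)x_t}{a_t}.
\end{equation}
Since $u_{t+1}$ and $u'_{t+1}$ are unit vectors, $|c_{t+1}-1|\le\|w_{t+1}\|$. It follows that $\|\delta_{t+1}\|\ge(1-\rho)\|w_{t+1}\|$ and $\|x'_{t+1}-x_{t+1}\|=\|u'_{t+1}-u_{t+1}\|\le2\|w_{t+1}\|$.

From now on, $\delta_t$ denotes the vector stacked over all layers. We have shown that $\|x'_t-x_t\|\le3\|\delta_t\|$ for $t>s$, and this also holds for $t=s$. Let $B_t=\bigoplus_jA'^j_t/a^j_t$. By \eqref{eq:diff} and $a^j_t\ge1/2$,
\begin{equation}\label{eq:forcing}
\delta_{t+1}=B_t\delta_t+e_t,\qquad \|e_t\|\le3\sqrt d\,\max_j\|A'^j_t-A^j_t\|+2\eta\|\delta_t\|.
\end{equation}
Moreover $\|B_{t+1}-B_t\|\le8\eta+4\max_j|a^j_{t+1}-a^j_t|$. By \eqref{eq:tv}, these increments sum to at most $10V$ over the window.

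\emph{Step 2: the optimizer cannot cancel the growth.} We prove by induction on $t=s,\dots,s+k-1$ that
\[
Q_{B_t}(\delta_t)\ge1+\gamma/2,\qquad \|e_t\|\le f\|\delta_t\|,\qquad \|\delta_{t+1}\|\ge(1+\gamma/4)\|\delta_t\|.
\]
Initially $\delta_s$ is a multiple of $\phi$ in layer $i$, so $Q_{B_s}(\delta_s)=1/a^i_s\ge1+\gamma-\eta$. Assume the three claims at all earlier times. Lemma~\ref{lem:forced} and \eqref{eq:params} give
\[
Q_{B_t}(\delta_t)\ge1+\gamma-\eta-4kf^2-10V\ge1+\gamma/2 .
\]
The runs agree before step $s$. Hence \eqref{eq:stable}, \eqref{eq:gram} and the growth already established give
\[
\max_j\|A'^j_t-A^j_t\|\le12\eta L\|\delta_t\|\sum_{m\ge1}\frac{(1+\eta L)^{m-1}}{(1+\gamma/4)^m}
=\frac{12\eta L\|\delta_t\|}{\gamma/4-\eta L}\le\frac{96\eta L}\gamma\|\delta_t\|.
\]
By \eqref{eq:forcing}, $\|e_t\|\le f\|\delta_t\|$. Lemma~\ref{lem:forced} now gives the third claim.

\emph{Step 3: the event is thin.} Both runs satisfy \eqref{eq:tv}, and $|a'^j_s-a^j_s|\le2\rho\le V$. Thus $a'^j_t/a^j_t\le1+6V$ throughout the window, and $\|\delta_{s+k}\|\le4\sqrt d\,(1+6V)^k$. Together with Step~2,
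\[
\|\delta_s\|\le4\sqrt d\,\Bigl(\frac{1+6V}{1+\gamma/4}\Bigr)^k\le4\sqrt d\,e^{-k\gamma/8}\le4\sqrt d\,e^{-2\ell}.
\]
So, on every line parallel to $\phi$, the values of $g^i_s$ that lead to $\mathcal B_{s,i}$ lie in an interval of length $4\sqrt d\,e^{-2\ell}/\rho$. The ratio of the volumes of the unit balls in dimensions $m-1$ and $m$ is at most $\sqrt m$. By Fubini's theorem, $\Pr(\mathcal B_{s,i})\le4\sqrt{dn}\,e^{-2\ell}/\rho\le\zeta/(dT)$.
\end{proof}

By a union bound, with probability at least $1-\zeta$ no event $\mathcal B_{s,i}$ occurs with $s\in\{0,k,2k,\dots\}$ and $s+k\le T$. We claim that then $\Psi_s\le d\gamma+V$ at all multiples $s\le T$ of $k$, and therefore $\Psi_t\le d\gamma+2V\le2d\gamma$ for all $t\le T$.

At the start, $\Psi_0\le2d\eta\le d\gamma$. Suppose that the claim holds up to $s$. If $\Psi_s<d\gamma$, then $\Psi_{s+k}\le d\gamma+V$. Otherwise some layer has $\psi^i_s\ge\gamma$, and the absence of $\mathcal B_{s,i}$ gives $\Psi_{s+k}<\Psi_s$. This proves the claim. Finally, \eqref{eq:score} gives $(\hs^j_t/\|W^j_t\|)^2\ge a^j_t/(1+\eta)\ge1-\Psi_t\ge1-2d\gamma$.\qed

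\subsection{Proof of Theorem \ref{thm:tight}}\label{app:tight}
We use the following observation here and in Appendix~\ref{app:lower}. Suppose that a symmetric matrix $S$ has eigenvalue $1$ on a unit vector $\phi$, and that its other eigenvalues lie in $[0,1-s]$, where $s\le1/2$. For every unit vector $u$,
\begin{equation}\label{eq:overlap}
|\ip\phi u|\le\tfrac12\quad\Longrightarrow\quad \|Su\|\le\bigl(\tfrac14+\tfrac34(1-s)^2\bigr)^{1/2}\le1-s/2 .
\end{equation}

(a) Let $k=\lfloor\sqrt{\log n/(48\eta)}\rfloor$, so that $k\ge1$ and $\eta k\le1/2$. Draw a uniform unit vector $\phi$, and let $W_t=\phi\phi^T+(1-\eta t)(I-\phi\phi^T)$. For $t\le k$ we have $\|W_t^2x_t\|\ge(1-\eta k)^2(1-\eta)\ge e^{-6\eta k}$. Hence
\[
|\ip\phi{u_{t+1}}|\le e^{6\eta k}\bigl(|\ip\phi{u_t}|+\eta|\ip\phi{g_t}|\bigr).
\]
It follows that $\E|\ip\phi{u_{k+1}}|\le2e^{12\eta k^2}/\sqrt n\le2n^{-1/4}\le1/4$. Fix a $\phi$ for which this bound holds conditionally. By Markov's inequality and \eqref{eq:overlap}, with probability at least $1/2$,
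\[
\hs_k\le\|W_ku_{k+1}\|\le1-\eta k/2\le1-\sqrt{\eta\log n}/28 .
\]

(b) Let $M_t=\min(M,(1+\eta/2)^t)$ and $W_t=I+(M_t-1)\phi_t\phi_t^T$, where $\phi_t$ is a unit vector orthogonal to $u_t$. The optimizer can compute $u_t$ from $x_{t-1}$ and $W_{t-1}$. The angle between $u_t$ and $u_{t+1}$ has tangent at most $M^2\rho/(1-\rho)\le\eta/2$. Hence $\|\phi_{t+1}\phi_{t+1}^T-\phi_t\phi_t^T\|\le\eta/2$, and the drift is at most $\eta$. Also $|\ip{\phi_t}{u_{t+1}}|\le\eta/2$, so $\hs_t\le\|W_tu_{t+1}\|\le1+M\eta$.\qed

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}
Write $\nu=\sqrt\epsilon$. The parameters satisfy $14\ell/\nu\le k-1$, $k\le16\ell/\nu$ and $k\eta\le\epsilon/100$. We first analyze the recurrence on a moving matrix.

\begin{lemma}\label{lem:cheb}
Let $B_1,\dots,B_k$ be fixed positive semidefinite matrices of dimension at most $n$. Assume $1+\epsilon/2\le\|B_1\|\le2$ and $\|B_{i+1}-B_i\|\le4\eta$. Let $x_0,x_1$ be independent standard Gaussian vectors, and let $x_{i+1}=2B_ix_i-x_{i-1}$. With probability at least $1-\zeta/T$, some $i\in\{1,\dots,k\}$ has $x_i\ne0$ and $\|B_ix_i\|\ge(1-\epsilon/10)\|x_i\|$.
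\end{lemma}
\begin{proof}
For any solution of the recurrence, put $\mathcal E_i=\ip{x_{i+1}}{x_{i-1}}-\|x_i\|^2$. Eliminating $x_{i+2}$ from $\mathcal E_{i+1}$ and $x_{i-1}$ from $\mathcal E_i$ gives
\[
\mathcal E_{i+1}-\mathcal E_i=2\ip{(B_{i+1}-B_i)x_{i+1}}{x_i}.
\]
Summing a geometric series, for every $\theta>0$ we obtain
\begin{equation}\label{eq:energy}
\|x_j\|\le(1+\theta)^{j-i}\|x_i\|\ \ (1\le j\le i)\quad\Longrightarrow\quad|\mathcal E_i-\mathcal E_1|\le\frac{8\eta}\theta\|x_i\|^2 .
\end{equation}

\emph{Step 1: one solution grows.} Let $\phi$ be a unit top eigenvector of $B_1$, with eigenvalue $\lambda$. Let $r_0=\lambda+\sqrt{\lambda^2-1}\ge1+\nu$. The solution with $x_0=\phi$ and $x_1=r_0\phi$ has $x_2=r_0^2\phi$, so $\mathcal E_1=0$.

We claim that $r_i:=\|x_{i+1}\|/\|x_i\|\ge1+\nu/2$ for all $i\le k$. Suppose that this holds before $i$. The Cauchy--Schwarz inequality gives $\|x_{i+1}\|\|x_{i-1}\|\ge\|x_i\|^2+\mathcal E_i$. By \eqref{eq:energy} with $\theta=\nu/2$, we get $r_i\ge(1-16\eta/\nu)r_{i-1}$. The same inequality holds at earlier indices, so
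\[
r_i\ge(1+\nu)(1-16k\eta/\nu)\ge(1+\nu)(1-\nu/4)\ge1+\nu/2 .
\]
Consequently, the linear map $\Phi:(x_0,x_1)\mapsto x_k$ has norm at least $(1+\nu/2)^{k-1}/\sqrt2$.

\emph{Step 2: the random solution contains a good vector.} Let $\xi=\zeta/(2T)$. The component of the Gaussian start along a top right singular vector of $\Phi$ is standard normal. Combining its density bound with Markov's inequality, with probability at least $1-2\xi$,
\[
\|x_k\|\ge\xi\|\Phi\|\qquad\text{and}\qquad|\mathcal E_1|\le3(\|x_0\|^2+\|x_1\|^2)\le6n/\xi .
\]
Choose $i\in\{1,\dots,k\}$ to maximize $(1+\nu/8)^{-i}\|x_i\|$. Then \eqref{eq:energy} applies with $\theta=\nu/8$, and
\[
\|x_i\|\ge(1+\nu/8)^{-(k-1)}\|x_k\|\ge\xi e^{(k-1)\nu/4}/\sqrt2 .
\]
Therefore
\[
\frac{|\mathcal E_i|}{\|x_i\|^2}\le\frac{12n}{\xi^3}e^{-7\ell}+\frac{64\eta}\nu\le96\eta^7+\frac\epsilon{25}\le\frac\epsilon{10}.
\]
Finally, $\|B_ix_i\|^2=\frac14\|x_{i+1}+x_{i-1}\|^2\ge\ip{x_{i+1}}{x_{i-1}}=\|x_i\|^2+\mathcal E_i$.
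\end{proof}

We show that the triple revealed at the start $s$ of each window satisfies
\begin{equation}\label{eq:inv}
(1-\epsilon)\|W_s\|\le\hs\le v^TW_su .
\end{equation}
Let $\sigma=\|W_s\|$ and $b=\epsilon/50$. Any two of $W_s,\dots,W_{s+k}$ differ by at most $((1+\eta)^k-1)\sigma\le b\sigma$. Thus \eqref{eq:inv} implies the theorem's inequalities throughout the window.

The invariant holds at $s=0$. Assume it at $s$, and let $\sigma^*\ge\hs\ge\sigma/2$ be the stored estimate at the end of the inner loop. The stored pair satisfies $v^TW_tu\ge\sigma^*$ for some $t$ in the window. Hence $v^TW_{s+k}u\ge\sigma^*-b\sigma\ge(1-2b)\sigma^*$, which is the upper bound in \eqref{eq:inv} at $s+k$. For the lower bound it suffices to prove
\begin{equation}\label{eq:need}
(1-2b)\sigma^*\ge(1-\epsilon)(1+b)\sigma .
\end{equation}
This is immediate if $\hs\ge(1-\epsilon/2)\sigma$.

Otherwise, the matrices $B_i=W_{s+i-1}^TW_{s+i-1}/\mu$ satisfy $1+\epsilon/2\le\|B_1\|\le(1-\epsilon)^{-2}<5/4$ and $\|B_{i+1}-B_i\|\le4\eta$. They are independent of $(x_0,x_1)$, because nothing that depends on these vectors is revealed during the window. By Lemma~\ref{lem:cheb} and \eqref{eq:score}, with probability at least $1-\zeta/T$,
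\[
\sigma^*\ge\sqrt{(1-\epsilon/10)\mu}\ge(1+\epsilon/6)\hs\ge(1+\epsilon/6)(1-\epsilon)\sigma .
\]
This gives \eqref{eq:need}. A union bound over the at most $T$ completed windows finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The hard sequence has two phases. In the first, a large top eigenspace separates from the rest of the spectrum. In the second, all of this eigenspace sinks except for one hidden direction. Each matrix also carries a little fresh noise. We show that a tracker which amplifies the hidden direction quickly must also amplify the noise in the other eigenspaces, which is impossible for unit vectors.

We use two standard facts.
\begin{enumerate}
\item[(F1)] For $N\le m$ and $r>0$, all $N$ singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt N+r$ of $\sqrt m$, with probability at least $1-2e^{-r^2/2}$ \cite{ds}.
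\item[(F2)] Let $P$ be a real polynomial of degree at most $N$ with $|P(\cos(a\pi/N))|\le1$ for $a=0,\dots,N$. Then $|P(\pm(1+x))|\le\mathsf T_N(1+x)\le e^{N\sqrt{2x}}$ for $x\ge0$, where $\mathsf T_N$ is the Chebyshev polynomial. Indeed, outside $[-1,1]$ the Lagrange basis polynomials of these nodes alternate in sign, as do the values of $\mathsf T_N$ at the nodes.
\end{enumerate}

\paragraph{The construction.} Put
\[
s=\Bigl(\frac{\eta\log n}{400}\Bigr)^{2/3},\quad T_0=\lceil8/\eta\rceil,\quad k=\lceil8s/\eta\rceil,\quad T=T_0+k,\quad N=2k+1,\quad \tau=\eta/24 .
\]
For small $\eta_0$ we have $\eta\le s\le1/50$, $N\le19s/\eta$ and $T\le9/\eta$. Let $l_0,\dots,l_N$ be the nodes of (F2), mapped affinely to $[s,1/2]$. Fix an orthogonal decomposition $\R^n=E\oplus E_0\oplus\dots\oplus E_N$ into subspaces of dimension at least $p=\lfloor n/(N+2)\rfloor$. Write $P_F$ for the orthogonal projection onto $F$. Draw a uniform unit vector $\phi\in E$, and define
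\[
S_t=I-\min(t/T_0,1)\sum_{a=0}^Nl_aP_{E_a}-\frac{s\,(t-T_0)_+}k\,(P_E-\phi\phi^T).
\]
Then $\|S_t\|=1$, $S_t\phi=\phi$ and $\|S_{t+1}-S_t\|\le\eta/8$. The matrices $S_t$ with $t\le T_0$ do not depend on $\phi$.

Let $O$ be a Haar orthogonal matrix, and let $G_1,\dots,G_T$ have independent $\mathcal N(0,1/n)$ entries, all drawn independently. Set $W_0=I$ and $W_t=O^T(S_t+\tau G_t)O$. By (F1), with probability at least $0.99$ all $\|\tau G_t\|\le\eta/8$. On this event the drift is at most $\eta$. If in addition the final witness $u$ has $|\ip\phi{Ou}|\le1/2$, then \eqref{eq:overlap} gives
\[
\frac{\|W_Tu\|}{\|W_T\|}\le\frac{1-s/2+\eta/8}{1-\eta/8}\le1-\frac s4\le1-\frac{(\eta\log n)^{2/3}}{220}.
\]
It therefore suffices to prove $\Pr(|\ip\phi{Ou}|\le1/2)\ge0.95$. Averaging over the sequences with valid drift then yields a fixed sequence as in the theorem. To prove this bound we may condition on the tracker's coins, so assume that it is deterministic.

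\begin{lemma}\label{lem:noisy}
The joint law of $(O,\phi,u)$ can be reproduced by an algorithm that makes two queries per step to the following oracle. Its $i$th query is a unit vector $x$ and an available index $t_i$. The answer is $O^T(S_{t_i}Ox+\tau z_i)$, where the $z_i\sim\mathcal N(0,I/n)$ are independent.
\end{lemma}
\begin{proof}
Products with $W_0$ need no query. Given $O$ and $\phi$, each matrix $O^TG_tO$ has independent Gaussian entries. Let $X$ and $Y$ be the spans of the vectors already multiplied by $W_t$ and by $W_t^T$. By linearity, we may assume that a new vector $x$ to be multiplied by $W_t$ is a unit vector orthogonal to $X$.

The component $P_YW_tx$ is known from earlier answers. Conditionally on the transcript, the block of $O^TG_tO$ from $X^\perp$ to $Y^\perp$ still has independent $\mathcal N(0,1/n)$ entries, since each earlier product exposed one row or column of the block that remained. Hence $P_{Y^\perp}W_tx$ has the same conditional law as the projection of the oracle's answer onto $Y^\perp$. Products with $W_t^T$ are simulated in the same way, because $S_t$ is symmetric. Unused queries are made arbitrarily.
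\end{proof}

Treat the output as one more query. Let $x_i$ and $y_i=S_{t_i}x_i+\tau z_i$, for $i\le2T+1$, be the queries and answers multiplied by $O$.

\begin{lemma}\label{lem:span}
The process can be realized together with a random subspace $H$ of dimension at most $5T$ such that:
\begin{enumerate}
\item[(i)] $H$, $\phi$ and $(z_i)_{i>2T_0}$ are independent;
\item[(ii)] $x_i\in H+\spn\{y_j:2T_0<j<i\}$ for every $i>2T_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $\phi$, the $z_i$, and independent standard Gaussian vectors $g_1,\dots,g_{2T+1}$ in advance. Sample $O$ only on the span $U$ of the queries and answers seen so far. Conditionally, its remaining part is a uniform isometry from $U^\perp$ to $(OU)^\perp$.

When query $i$ has a nonzero component in $U^\perp$, map the direction of that component to the normalized projection of $g_i$ onto $(OU)^\perp$, and enlarge $U$. This determines $x_i$ and $y_i$. If $y_i$ has a nonzero component outside $OU$, choose the preimage of its direction uniformly in $U^\perp$, using fresh randomness, and enlarge $U$ again. Each choice has the correct conditional law. By induction, $x_i\in\spn\{g_1,\dots,g_i,y_1,\dots,y_{i-1}\}$.

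Take $H=\spn\{g_1,\dots,g_{2T+1},y_1,\dots,y_{2T_0}\}$. The first $2T_0$ answers are generated without using $\phi$ or the later noise, which gives (i).
\end{proof}

Renumber the last $N$ queries as $1,\dots,N$, so that $x_N=Ou$. By Lemma~\ref{lem:span}, there is a strictly lower triangular $N\times N$ matrix $C$ with
\begin{equation}\label{eq:C}
x_i-\sum_{j<i}C_{ij}y_j\in H\qquad(1\le i\le N).
\end{equation}
The matrix $C$ and the indices $t_i$ may depend on all the randomness. The bounds below hold for every realization of them. Define
\[
D(l)=\diag\bigl(1-l\min(t_i/T_0,1)\bigr)_{i\le N},\qquad K(l)=(I-CD(l))^{-1}C .
\]
Since $CD(l)$ is strictly lower triangular, the entries of $K(l)$ are polynomials in $l$ of degree at most $N$.

\begin{lemma}\label{lem:K}
With probability at least $0.99$, $\max_{i,j}|K_{ij}(0)|=O(\eta^{-3/2}n^{1/4})$.
\end{lemma}
\begin{proof}
Fix $a$ and let $F=E_a\cap H^\perp$, so that $\dim F\ge p-5T\ge p/2$. Let $\mathbf X$ and $\mathbf Z$ have rows $P_Fx_i$ and $P_Fz_i$, written in an orthonormal basis of $F$. Projecting \eqref{eq:C} onto $F$ gives $\mathbf X=C(D(l_a)\mathbf X+\tau\mathbf Z)$, that is,
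\[
\mathbf X=\tau K(l_a)\mathbf Z .
\]
Given $H$, the matrix $\mathbf Z$ has independent $\mathcal N(0,1/n)$ entries. For small $\eta_0$ we have $N\le p/25$. By (F1), the least singular value of $\mathbf Z$ is then at least $\frac14\sqrt{p/n}$, except with probability $2e^{-p/32}$. The rows of $\mathbf X$ have norm at most one. By a union bound, with probability at least $0.99$,
\[
|K_{ij}(l_a)|\le4\sqrt{n/p}/\tau=O(\eta^{-3/2})\qquad\text{for all }i,j,a .
\]
The affine map from $[s,1/2]$ onto $[-1,1]$ sends $0$ to a point of modulus at most $1+8s$. By (F2), evaluating at $0$ multiplies the bound by at most $e^{4N\sqrt s}\le e^{76s^{3/2}/\eta}\le n^{1/4}$.
\end{proof}

It remains to express the overlap with $\phi$ through $K(0)$. Let $\widetilde\phi$ be the projection of $\phi$ onto $E\cap H^\perp$. This subspace has codimension at most $5T$ in $E$ and is independent of $\phi$, so $\E\|\phi-\widetilde\phi\|^2\le5T/p$. Put $\xi_i=\ip{\widetilde\phi}{x_i}$. Since $S_t\phi=\phi$,
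\[
\ip{\widetilde\phi}{y_i}=\xi_i+e_i,\qquad e_i=\ip{(S_{t_i}-I)(\widetilde\phi-\phi)}{x_i}+\tau\ip{\widetilde\phi}{z_i}.
\]
Taking the inner product of \eqref{eq:C} with $\widetilde\phi$ gives $\xi=C(\xi+e)$, that is, $\xi=K(0)e$.

We have $|e_i|\le\|\phi-\widetilde\phi\|+|\ip{\widetilde\phi}{z_i}|$, and $z_i$ is independent of $\widetilde\phi$. Hence
\[
\E\Bigl[\|\phi-\widetilde\phi\|+\sum_{i\le N}|e_i|\Bigr]\le3N\sqrt{5T/p}=O(\eta^{-2}n^{-1/2}).
\]
By Markov's inequality and Lemma~\ref{lem:K}, with probability at least $0.98$,
\[
|\ip\phi{Ou}|\le\|\phi-\widetilde\phi\|+\sum_{j\le N}|K_{Nj}(0)|\,|e_j|=O(\eta^{-7/2}n^{-1/4})=O(\eta^{1/2}).
\]
All implied constants are absolute, so the right side is at most $1/2$ when $\eta_0$ is small enough.\qed

\end{document}
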